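\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\tp}{\operatorname{top}}

\title{Weighted Envy-Freeness and Truthfulness in Expectation\\ With a Subsidy Independent of the Number of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of $m$ indivisible items among $n$ agents who have different public entitlements and private additive valuations. The goal is \textbf{weighted envy-freeness (WEF)}, attained with a subsidy from a third party. The known algorithms whose subsidy is independent of $m$ come with no incentive guarantee, while the known truthful mechanism needs a subsidy linear in $m$.

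We show that randomization removes this trade-off for arbitrary real entitlements. Assume that all item values lie in a known interval $[-V,V]$. Our mechanism is \textbf{truthful in expectation}. In every realization it allocates all items, is exactly WEF, and pays a total subsidy of at most $\operatorname{poly}(n,W/w_1)\cdot V$, where $W/w_1$ is the ratio of the total entitlement to the smallest one. Its expected running time is polynomial in $n$, $m$ and $W/w_1$. The main idea is to run auctions with geometrically distributed purchase quotas. In contrast, for two agents with any fixed entitlements, a deterministic truthful WEF mechanism that allocates all items needs a subsidy of $\Omega(mV)$.
\end{abstract}

\section{Introduction}

When a partnership is dissolved, the partners' shares are on record, but their values for the assets are not. A division procedure has to ask for these values, and a partner may profit from answering falsely.

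Klein Elmalem, Gonen and Segal-Halevi \cite{KGS} studied this problem with known values. They call an outcome \emph{weighted envy-free (WEF)} if no agent prefers another agent's items and money, per unit of entitlement, to her own. For additive valuations and integer weights $w_1\le\dots\le w_n$ with sum $W$, they attain WEF with a total subsidy of $(W-w_1)V/\gcd(\mathbf w)$, where $V$ is the largest item value. This bound does not grow with the number $m$ of items. With private values, WEF can be attained by giving everyone a large grant and running a VCG auction \cite{KA}, but the grant is linear in $m$. We ask whether a WEF mechanism can have both good incentives and a subsidy independent of $m$.

A natural way to limit the money is to limit the trade. Give all items to a random \emph{seller}, chosen in proportion to the weights, and let every other agent buy a bounded number of them. The example below shows that the obvious choice of quotas fails with different entitlements, even before indivisibility is taken into account.

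\begin{example}\label{ex:intro}
There are $3k$ items and three agents with weights $1,2,3$. Agent $r$ is the seller with probability $w_r/6$, every other agent $j$ may receive at most $kw_j$ items, and welfare is maximized subject to these quotas. Let $F(S)$ be the expected welfare when the agents in $S$ value every item at $1$ and the others at $0$. Then $F(\{1\})=4k/3$, $F(\{2\})=7k/3$, and $F(S)=3k$ for every other nonempty $S$. Consider the cycle of profiles
\[
\{3\}\to\{2,3\}\to\{2\}\to\{1,2\}\to\{1\}\to\{1,3\}\to\{3\}.
\]
In each profile two agents have the same valuation, so WEF gives them the same expected utility per unit of weight. In each step, the agent $i$ whose valuation changes belongs to this pair both before and after the step. By the envelope theorem, truthfulness forces her expected utility to change exactly as $F$ does. So the pair's utility per unit of weight changes by $\Delta F/w_i$. Around the cycle these changes must sum to $0$, but their sum is
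\[
k\left(0-\tfrac29+\tfrac23-\tfrac56+\tfrac59+0\right)=\tfrac k6 .
\]
Hence no payments make this rule truthful and WEF, even if both are required only in expectation.
\end{example}

We overcome this obstacle by drawing each quota from a geometric distribution whose mean is proportional to the agent's weight. We then turn the resulting guarantee in expectation into one that holds in every realization.

\subsection{Related Work}

\paragraph{Subsidies.}
Halpern and Shah \cite{HS} introduced the problem of bounding the subsidy needed for envy-freeness. With equal entitlements and additive valuations, $V$ per agent suffices for goods \cite{BDNSV}, and also for mixtures of goods and chores \cite{LMS}.

\paragraph{Different entitlements with subsidies.}
The closest works are \cite{KGS} and its extension \cite{KA}. Besides the results above, they show that a total subsidy of $(W/w_1-1)V$ may be necessary even with known values. Garg, Sharma and Wu \cite{GSW} give tight subsidy bounds for the weaker notion of weighted proportionality.

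\paragraph{Truthfulness with money.}
For equal entitlements, Goko et al.\ \cite{Goko} give a truthful envy-free mechanism with a subsidy of at most $1$ per agent for matroid-rank valuations. For additive valuations they show that a subsidy linear in $m$ is needed if welfare must be maximized. Cohen et al.\ \cite{Cohen} prove that VCG with Clarke payments is envy-free when all agents have the same capacity. Feldman and Lai \cite{FL} prove that truthfulness, envy-freeness and efficiency are incompatible for unequal capacities. Our building block is the capacitated auction of \cite{Cohen}. We obtain truthfulness in the standard way, by maximizing welfare over a fixed range of lotteries \cite{DD}.

\paragraph{Truthfulness without money.}
Bu, Song and Tao \cite{BST} show that no deterministic cake-cutting mechanism for two agents is truthful and proportional. Our lower bound adapts their instances. Bu and Tao \cite{BT} obtain truthfulness in expectation with approximate envy-freeness by rounding a truthful fractional rule. We also round a fractional rule, but we must keep envy-freeness exact.

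\subsection{Our Results}

In Section~\ref{sec:det} we show that, for two agents with any fixed weights, deterministic truthful WEF mechanisms that allocate all items need a subsidy linear in $m$.

Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. For any number of agents, any positive real weights, and additive values in a known interval $[-V,V]$, we give a mechanism that is truthful in expectation and always returns a complete WEF outcome. Its total subsidy is always at most
\[
O\!\left(n^{12}\,(W/w_1)^9\log^4 (W/w_1)\right)\cdot V .
\]
The items may be goods or chores. We have not optimized the exponents, and the mechanism need not be Pareto efficient. Table~\ref{tab} compares these results with earlier ones.

\begin{table}[ht]
\centering
\caption{Total subsidy for complete WEF outcomes with additive valuations. New results are in \textbf{bold}.}
\label{tab}
\smallskip
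\begin{tabular}{llll}
\toprule
Incentives & Weights & Total subsidy & Source\\
\midrule
None & integers & $\le (W-w_1)V/\gcd(\mathbf w)$ & \cite{KGS}\\
Truthful, deterministic & arbitrary & $O(m\,W/w_1)\,V$ & \cite{KA}\\
Truthful, deterministic & any fixed pair ($n=2$) & $\Omega(m)\,V$ & \textbf{Theorem~\ref{thm:det}}\\
Truthful in expectation & arbitrary & $\le\operatorname{poly}(n,W/w_1)\,V$ & \textbf{Theorem~\ref{thm:main}}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Agents and valuations.}
There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M$ of $m$ items. Agent $i$ has an additive valuation $v_i$ with $|v_i(o)|\le V$ for every item $o$. The bound $V$ is public, and we scale it to $1$. We write $d_{ij}(o)=v_i(o)-v_j(o)$. The indicator vector of a set $S$ is $\one_S$, and $e_i$ is the unit vector of agent $i$. All allocations are \emph{complete}: an allocation $A=(A_1,\dots,A_n)$ is a partition of $M$. Its \emph{welfare} is $\sum_i v_i(A_i)$.

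\paragraph{Entitlements.}
The weights $0<w_1\le\dots\le w_n$ are public real numbers with sum $W$. We scale them so that $w_1=1$. Thus $W\ge n$.

\paragraph{Envy.}
An \emph{outcome} is an allocation $A$ together with subsidies $s_1,\dots,s_n\ge0$. The utility of agent $i$ is $v_i(A_i)+s_i$. The outcome is WEF if
\[
\frac{v_i(A_i)+s_i}{w_i}\ \ge\ \frac{v_i(A_j)+s_j}{w_j}\qquad\text{for all } i,j\in N .
\]

\paragraph{Mechanisms.}
A \emph{mechanism} maps reported valuations to a possibly random outcome.

\begin{definition}
A mechanism is \emph{WEF} if every outcome it can return is WEF for the reported valuations. It is \emph{truthful in expectation} if, whatever the others report, each agent maximizes her expected utility by reporting her true valuation. A deterministic mechanism with this property is called \emph{truthful}.
\end{definition}

\paragraph{Rounding.}
We use a standard form of iterated rounding, in the spirit of \cite{BF}.

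\begin{lemma}\label{lem:round}
Suppose that each item has a probability distribution over its own finite set of options, and let $g_1,\dots,g_R$ be real functions on the options. One can draw in polynomial time an option $\omega_o$ for each item $o$, with the given marginals, so that in every realization
\[
\Bigl|\sum_o g_a(\omega_o)-\E\sum_o g_a(\omega_o)\Bigr|\le 2R\max|g_a|\qquad(a=1,\dots,R).
\]
\end{lemma}
\begin{proof}
Call an item \emph{open} if at least two of its options have positive probability. If more than $R$ items are open, some nonzero change of the positive probabilities preserves each item's total and all $R$ expectations. Move along it or its negative until a probability reaches $0$, choosing the sign at random so that the expected move is zero. Repeat until at most $R$ items are open, and then draw these independently. Each of them changes the $a$-th sum by at most $2\max|g_a|$.
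\end{proof}

\section{Deterministic WEF Mechanisms}\label{sec:det}

We first show that randomization is needed. The proof follows the instances of \cite{BST}, adjusted for weights and money.

\begin{theorem}\label{thm:det}
Fix the weights of two agents. Every deterministic truthful WEF mechanism for additive values in $[0,1]$ pays a subsidy of $\Omega(m)$ on some profile. The hidden constant depends on the weights.
\end{theorem}
\begin{proof}
Let $p=w_1/W$ and $q=w_2/W$, and suppose that all subsidies are at most $B$. Write $a\lesssim b$ for $a\le b+O(B)$, and $a\approx b$ for $|a-b|=O(B)$. We use two facts.
\begin{itemize}
\item[(P)] By WEF and completeness, $v_1(A_1)\gtrsim p\,v_1(M)$ and $v_2(A_2)\gtrsim q\,v_2(M)$.
\item[(T)] By truthfulness, if agent $i$ can obtain $S$ by some report, then $v_i(A_i)\gtrsim v_i(S)$.
\end{itemize}

\emph{Step 1.} Let $(Y,X)$ be the allocation at $(\one_M,\one_M)$. By (P), $|Y|\approx pm$ and $|X|\approx qm$.

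\emph{Step 2.} Let $v_2$ be $1$ on $X$ and at most $1/2$ on $Y$. At $(\one_M,v_2)$, (P) gives $|A_2|\lesssim qm$ and (T) gives $v_2(A_2)\gtrsim qm$. So the allocation differs from $(Y,X)$ in $O(B)$ items. Thus, against any such $v_2$, agent 1 can obtain all but $O(B)$ items of $Y$. By (T), no report gives her more than $pm+O(B)$ items.

\emph{Step 3.} Consider $(\one_X+\frac12\one_Y,\one_X)$. Step 2 gives $|A_1|\lesssim pm$, and (P) for agent 2 gives $|A_1\cap X|\lesssim pqm$. By (P) for agent 1, $|A_1|+|A_1\cap X|\gtrsim pm+pqm$. So both bounds are tight. The sets $X'=A_1\cap X$ and $Y'=A_1\cap Y$ therefore satisfy $|X'|\approx pqm$ and $|Y'|\approx p^2m$.

\emph{Step 4.} Let $v_1^*=\one_{Y'}+\frac p2\one_{X'}$. At $(v_1^*,\one_X)$ agent 1 can obtain $X'\cup Y'$, so by (T) she gets all but $O(B)$ items of $X'$. Agent 2 then gets at most $q^2m+O(B)$ items of $X$. By (T), this bound holds for all her reports against $v_1^*$.

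\emph{Step 5.} Consider $(v_1^*,\one_X+\frac12\one_{Y'})$. By Step 2 and (T), $v_1^*(A_1)\gtrsim|Y'|$, so $|Y'\setminus A_1|\lesssim\frac p2|X'|$. With Step 4, the value of agent 2 is $\lesssim q^2m+p^2qm/4$. By (P) it is $\gtrsim q^2m+p^2qm/2$. Hence $p^2qm=O(B)$.
\end{proof}

\section{A Randomized WEF Mechanism for Additive Valuations}\label{sec:main}

The mechanism uses a positive integer $D$, fixed in Section~\ref{sub:supply} as a function of $n$ and $W$ alone. We put $k=2nD$.

\subsection{Geometric quotas}

For $c\in\mathbb Z_{\ge0}^N$ and a \emph{seller} $r\in N$, let $X^r(c)$ maximize welfare among the allocations in which each $j\ne r$ gets at most $kc_j$ items. Let $\Psi^r(c)$ be its welfare. We write $|c|=\sum_jc_j$.

To break ties, number the agent--item pairs and add $\varepsilon2^a$ to the value of the $a$-th pair, for an infinitesimal $\varepsilon>0$. This makes every maximizer unique. It also gives each item $o$ a unique highest bidder $\tp(o)$. Welfare is still measured with the unperturbed values.

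Let $\nu$ be the distribution of $c$ in which the coordinates are independent and
\[
\Pr[c_j=a]=\frac1{w_j}\Bigl(1-\frac1{w_j}\Bigr)^{a-1},\qquad a=1,2,\dots
\]
So $c_j\ge1$ and $\E c_j=w_j$. Define
\[
x_j=\sum_{r}\frac{w_r}W\,\E_\nu\one_{X^r_j(c)},\qquad
U_j=\sum_r\frac{w_r}W\,\E_\nu\Psi^r(c)-\sum_{r\ne j}\frac{w_r}W\,\E_\nu\Psi^r(c-c_je_j).
\]

\begin{lemma}\label{lem:truth}
Suppose that, at every reported profile, a mechanism gives item $o$ to agent $j$ with probability $x_j(o)$, and pays her $U_j-v_j\cdot x_j$ plus a fixed constant in expectation. Then it is truthful in expectation.
\end{lemma}
\begin{proof}
The second sum in $U_j$ does not depend on $j$'s report. Up to this sum and the constant, $j$'s true expected utility is the average welfare of the allocations $X^r(c)$, measured with her true valuation and the others' reports. A truthful report maximizes each term of this average.
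\end{proof}

The next lemma is the reason for using geometric quotas. For $c\ge\one$, put
\begin{align*}
y_j(c)&=\one_{X^j_j(c)}+\sum_{r\ne j}w_r\bigl(\one_{X^r_j(c)}-\one_{X^r_j(c-e_j)}\bigr),\\
u_j(c)&=\Psi^j(c)+\sum_{r\ne j}w_r\bigl(\Psi^r(c)-\Psi^r(c-e_j)\bigr).
\end{align*}

\begin{lemma}\label{lem:geo}
For every agent $j$, $x_j=\frac{w_j}W\,\E_\nu\, y_j(c)$ and $U_j=\frac{w_j}W\,\E_\nu\, u_j(c)$.
\end{lemma}
\begin{proof}
We have $\Pr[c_j\ge a]=w_j\Pr[c_j=a]$. So, for every bounded function $g$,
\[
\E[g(c_j)-g(0)]=\sum_{a\ge1}\Pr[c_j\ge a]\bigl(g(a)-g(a-1)\bigr)=w_j\,\E[g(c_j)-g(c_j-1)].
\]
Apply this to each term with $r\neq j$, holding the other coordinates fixed.
\end{proof}

Thus, per unit of weight, every buyer is described by the last $k$ units of her quota, whatever her weight is. We will see that the pairs $(y_j(c),u_j(c))$ are envy-free for each single $c$, with a margin large enough for rounding.

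\subsection{Optimal allocations with prescribed sizes}\label{sub:sizes}

In this subsection and the next, fix $c\ge\one$ and omit it from the notation. Add more than $k|c|$ interchangeable \emph{dummy} items of value $0$, and let $m'$ be the new number of items.

For $\kappa\in\mathbb Z_{\ge0}^N$ with sum $m'$, let $X(\kappa)$ be the optimal allocation with bundle sizes exactly $\kappa$, and let $f(\kappa)$ be its welfare. It is unique up to renaming dummies. A \emph{state} is a vector $q\in\mathbb Z_{\ge0}^N$ with sum $m'-1$. For a state $q$, define
\[
\Theta_{ij}(q)=f(q+e_i)-f(q+e_j).
\]
Note that $\Theta_{ij}=-\Theta_{ji}$ and $\Theta_{ij}+\Theta_{jh}=\Theta_{ih}$. \emph{Moving a unit from $g$ to $h$} means adding $e_h-e_g$. The following exchange properties of assignment problems are standard (see \cite{Murota}); we include the proof.

\begin{lemma}\label{lem:ex}
\begin{enumerate}
\item[(a)] Moving a unit to $i$, or moving a unit from $j$, does not increase $\Theta_{ij}$.
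\item[(b)] If $o\in X_j(q+e_g)$ for some $g$, then $d_{ij}(o)\le\Theta_{ij}(q)$ for all $i$.
\item[(c)] When a unit of $\kappa$ is moved from $j$ to another agent, $X_j(\kappa)$ loses one item and gains none.
\end{enumerate}
\end{lemma}
\begin{proof}
Given two allocations, draw an arc for each item from its owner in the first to its owner in the second. From any agent whose first bundle is larger, there is a simple path to an agent whose second bundle is larger. Exchanging the two owners of every item on this path preserves the sum of the two welfares.

For (c), apply this to the two optimal allocations. The resulting allocations must be optimal too. By uniqueness, the two optima differ exactly by the path, which starts at $j$.

For (a), let $g,j\ne i$ and apply the exchange to $X(b+2e_i)$ and $X(b+e_j+e_g)$. This gives
\[
f(b+2e_i)+f(b+e_j+e_g)\le f(b+e_i+e_j)+f(b+e_i+e_g),
\]
that is, $\Theta_{ij}(b+e_i)\le\Theta_{ij}(b+e_g)$. The claim about $j$ follows from $\Theta_{ij}=-\Theta_{ji}$.

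For (b), handing $o$ to $i$ shows that $d_{ij}(o)\le\Theta_{ij}(q+e_g-e_j)$. Now use (a).
\end{proof}

Let $q^r$ be the state with $q^r_j=kc_j$ for all $j\ne r$. Then $q^r_r\ge kc_r$. The allocation $X(q^r+e_r)$ is $X^r$ padded with dummies, and we identify the two. The seller holds more than $k$ dummies, so $\Theta_{jr}(q^r)\ge0$ by Lemma~\ref{lem:ex}(b).

For $i\ne j$ we define the scale at which $i$ may envy $j$:
\begin{align*}
P_{ij}&=\Theta_{ij}\bigl(q^j-(k-D+1)(e_i-e_j)\bigr),\\
Q_{ij}&=\text{the $D$-th largest value of $d_{ji}(o)$ over } o\in X^j_j,\\
\sigma_{ij}&=\max(P_{ij},Q_{ij}).
\end{align*}
These numbers are nonnegative and do not depend on the number of dummies.

\begin{lemma}\label{lem:sigma}
For every seller $r$ and all $i\ne j$:
\begin{enumerate}
\item[(a)] fewer than $D$ items $o\in X^r_j$ have $d_{ji}(o)>\sigma_{ij}$;
\item[(b)] $\Theta_{ij}\bigl(q^r-(k-D+1)(e_i-e_j)\bigr)\le\sigma_{ij}$;
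\item[(c)] $|\Theta_{ij}(q^r)|\le\sigma_{ij}$.
\end{enumerate}
Moreover, $\sigma_{ij}(c)\le\sigma_{ij}(c')$ whenever $c\ge c'\ge\one$.
\end{lemma}
\begin{proof}
The state $q^r$ arises from $q^j$ by moving units from $j$ to $r$. So Lemma~\ref{lem:ex} gives (b), and also $X^r_j\subseteq X^j_j$, which implies (a). The upper bound in (c) follows from (b) by moving units back to $i$. For the lower bound, $|X^r_j|\ge D$, so by (a) some $o\in X^r_j$ has $d_{ij}(o)\ge-\sigma_{ij}$; apply Lemma~\ref{lem:ex}(b). Finally, increasing $c$ changes $q^j$ only by moving units from $j$, so it increases neither $P_{ij}$ nor $Q_{ij}$.
\end{proof}

\subsection{Attaching money to items}

Some of the money must depend on who receives which item. For example, if two agents disagree about only one item, the one who likes it more can be better off only when she receives it. We record this dependence as follows.

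\begin{definition}
A \emph{ticket} is a triple $(g,o,\phi)$ consisting of an owner $g\in N$, an item $o$ and a vector $\phi\in\mathbb R^N$. A \emph{transfer} is a vector $\phi\in\mathbb R^N$ alone. The \emph{cost} of a ticket or transfer on the arc $(i,j)$ is $\phi_j-\phi_i$, plus $d_{ij}(o)$ if it is a ticket owned by $j$.
\end{definition}

The vector $\phi$ describes changes in utility per unit of weight, and the cost is the resulting envy of $i$ towards $j$.

Fix a seller $r$. For $g\ne r$ and $t\in\{1,\dots,k\}$, let
\[
q^{r,g,t}=q^r-t(e_g-e_r),\qquad a^t_g=\Theta_{gr}(q^{r,g,t}),\qquad a^t_r=0 .
\]
Move $k$ units from $g$ to $r$, one at a time, starting from $X^r$. In step $t$ the welfare drops by $a^t_g$, and $g$ loses one item, which we call $o^t_g$. Hence, up to dummies,
\begin{equation}\label{eq:layers}
\sum_{t}a^t_g=\Psi^r(c)-\Psi^r(c-e_g),\qquad \{o^1_g,\dots,o^k_g\}=X^r_g(c)\setminus X^r_g(c-e_g).
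\end{equation}
By Lemma~\ref{lem:ex}, $d_{ig}(o^t_g)\le\Theta_{ig}(q^{r,g,t})$ for all $i$, and $0\le a^1_g\le\dots\le a^k_g\le2$.

We want to split the vector $a^t$ among the items $o^t_g$ so that no piece creates much envy on its own. The difficulty is that similar agents must be paid together, although their items arrive with different probabilities. The proof shows that the payment to each such group can be tied to the item of a single member.

\begin{lemma}\label{lem:split}
For every $r$ and $t$ there are a transfer $\phi^0$ and tickets $(g,o^t_g,\phi^g)$, $g\ne r$, with $\phi^g\in[0,2]^N$ and $\phi^0+\sum_{g\neq r}\phi^g=a^t$, such that on every arc $(i,j)$:
\begin{enumerate}
\item[(a)] each of these $n$ objects has cost at most $2n^2\sigma_{ij}$;
\item[(b)] their total cost is at most $0$ if $j\ne r$, and equals $-a^t_i$ if $j=r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\lambda_i=\Theta_{ir}(q^r)\ge0$ and $\rho^g_i=\Theta_{ir}(q^{r,g,t})-\lambda_i$. Then $\rho^g_r=0$ and $a^t_g=\lambda_g+\rho^g_g$. Lemma~\ref{lem:ex}(a) gives
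\begin{equation}\label{eq:rho}
0\le\rho^g_i\le\min(\rho^g_g,\rho^i_i)\qquad(g,i\ne r).
\end{equation}
Indeed, moving units from $g$ to $r$ decreases neither $\Theta_{ir}$ nor $\Theta_{gi}$, and $q^{r,g,t}$ arises from $q^{r,i,t}$ by moving units to $i$. For $j\ne r$ we also have
\begin{equation}\label{eq:item}
d_{ij}(o^t_j)\le\Theta_{ij}(q^{r,j,t})=\lambda_i-\lambda_j+\rho^j_i-\rho^j_j .
\end{equation}
Together these give $d_{ij}(o^t_j)+a^t_j-a^t_i\le0$. So (b) holds for any vectors that sum to $a^t$.

We build the vectors level by level. Let $\theta<\theta+\gamma$ be two consecutive values among the numbers $\rho^g_i$. There are fewer than $n^2$ such \emph{levels}. At this level put
\[
I=\{g\ne r:\rho^g_g>\theta\},\qquad S_g=\{i:\rho^g_i>\theta\}\quad(g\in I).
\]
By \eqref{eq:rho}, $g\in S_g\subseteq I$. Call an arc $(i,j)$ \emph{unsafe} if $\gamma>2\sigma_{ij}$.

\medskip\noindent\emph{Step 1: deficiency.}
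Let $\bar v_i(o)=v_i(o)-\lambda_i$. By Lemma~\ref{lem:ex}(b), $X^r$ gives every item $o$ to an agent maximizing $\bar v_i(o)$. For $S\subseteq I$, let
\[
H(S)=\Bigl\{o:\max_{i\in S}\bar v_i(o)\ge\max_{h\notin S}\bar v_h(o)+\gamma\Bigr\},\qquad
\df(S)=\sum_{i\in S}kc_i-|H(S)| .
\]
In $X^r$ all items of $H(S)$ are held by $S$, and $\df(S)$ counts the other items held by $S$. An item $o$ is in $H(S)$ exactly when $S$ contains every agent $i$ with $\bar v_i(o)>\max_h\bar v_h(o)-\gamma$. Hence $\df$ is submodular.

In $X(q^{r,g,t}+e_r)$, the set $S_g$ holds $t$ fewer items than in $X^r$. If $i\in S_g$ holds $o$ there and $h\notin S_g$, then Lemma~\ref{lem:ex}(b) gives $\bar v_i(o)-\bar v_h(o)\ge\rho^g_i-\rho^g_h\ge\gamma$. So all these items lie in $H(S_g)$, and
\begin{equation}\label{eq:def}
\df(S_g)\le t\le k .
\end{equation}

\noindent\emph{Step 2: if an unsafe arc enters or leaves $S\subseteq I$, then $\df(S)>k-D$.}

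Suppose that an unsafe arc $(h,j)$ enters $S$. Every $o\in X^r_j\cap H(S)$ has $d_{jh}(o)\ge\gamma+\lambda_j-\lambda_h>\sigma_{hj}$, by Lemma~\ref{lem:sigma}(c). So Lemma~\ref{lem:sigma}(a) gives
\begin{equation}\label{eq:enter}
|X^r_j\setminus H(S)|>k-D .
\end{equation}

Now suppose that an arc $(h,j)$ leaves $S$ and that $\df(S)\le k-D$. Let $q=q^r-(k-D+1)(e_h-e_j)$ and $p_i=\Theta_{ir}(q)-\lambda_i$. By Lemma~\ref{lem:ex}(a), $p_j\le p_i\le p_h$ for all $i$. In $X(q+e_r)$ the set $S$ holds fewer than $|H(S)|$ items, so some agent $g\notin S$ holds an item $o\in H(S)$. For the agent $i\in S$ maximizing $\bar v_i(o)$, Lemma~\ref{lem:ex}(b) gives $p_i-p_g\ge\bar v_i(o)-\bar v_g(o)\ge\gamma$. By Lemma~\ref{lem:sigma}(b,c),
\[
\gamma\le p_h-p_j=\Theta_{hj}(q)-\Theta_{hj}(q^r)\le2\sigma_{hj}.
\]
So the arc is not unsafe.

\medskip\noindent\emph{Step 3: groups.}
Let $C$ be a connected component of the graph of unsafe arcs on $N$, ignoring directions. The sets $S_g\cap C$ with $g\in I\cap C$ cover $I\cap C$. Merge overlapping ones until they are disjoint, and call the resulting sets \emph{groups}. Over all $C$, the groups partition $I$.

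Fix a group $G\subseteq C$. Start with $B=S_g$ for some $g\in G$. While $B\cap C\ne G$, there is $g\in G$ such that $S_g\cap C$ meets $B$ but is not contained in it; replace $B$ by $B\cup S_g$. Before such a step, $B\cap S_g$ contains some but not all of $C$, so $\df(B\cap S_g)>k-D$ by Step 2. By submodularity and \eqref{eq:def}, the step raises $\df(B)$ by less than $D$. At the end, $B\cap C=G$ and
\[
\df(B)\le k+nD\le2(k-D).
\]
Call $j\in G$ a \emph{root} if some unsafe arc $(i,j)$ has $i\notin G$. Such an $i$ lies in $C\setminus G$, so
\begin{equation}\label{eq:root}
i\notin B\quad\text{and}\quad i\notin S_j .
\end{equation}
By \eqref{eq:enter}, each root contributes more than $k-D$ to $\df(B)$. Hence $G$ has at most one root.

\medskip\noindent\emph{Step 4: the vectors.}
Start with $\phi^0=\lambda$ and $\phi^g=0$. For every level and every group $G$, add $\gamma\one_G$ to $\phi^g$ if $G$ has root $g$, and to $\phi^0$ if it has no root. Each level adds $\gamma\one_I$ in total, so the vectors sum to $a^t$. In particular $\phi^g\in[0,2]^N$.

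A term $\gamma\one_G$ has positive cost on $(i,j)$ only if $j\in G$ and $i\notin G$. The levels at which $(i,j)$ is not unsafe contribute at most $2(n^2-1)\sigma_{ij}$ to any one object. At a level where it is unsafe, $j$ is the root of $G$, so the term belongs to $\phi^j$, and $i\notin S_j$ by \eqref{eq:root}. The levels with $j\in I$ and $i\notin S_j$ have total length $\rho^j_j-\rho^j_i$. By \eqref{eq:item}, these terms together with $d_{ij}(o^t_j)$ cost at most $\lambda_i-\lambda_j\le\sigma_{ij}$. Finally, the vector $\lambda$ in $\phi^0$ costs at most $\sigma_{ij}$. This proves (a).
\end{proof}

We now add the seller's own items and compute the margin. Since Lemma~\ref{lem:round} needs bounded functions, we replace costs by truncated upper bounds, called \emph{charges}.

\begin{proposition}\label{prop:family}
For every $c\ge\one$ there is a finite family $\mathcal F(c)$ of transfers and of tickets for real items. Each member has a nonnegative \emph{mass} and a charge on every arc, and the following hold.
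\begin{enumerate}
\item[(a)] The tickets of agent $j$ for item $o$ have total mass $y_j(c)(o)$. The mass-weighted sum of all vectors is $u(c)$. The vectors of tickets lie in $[0,2]^N$.
\item[(b)] Every charge is at least the corresponding cost. On $(i,j)$, the charge of a ticket has absolute value at most $2n^3\sigma_{ij}(c)$.
\item[(c)] The mass-weighted total charge on $(i,j)$ is at most $-D\sigma_{ij}(c)/2$.
\item[(d)] For every item $o$, the family contains a ticket $(\tp(o),o,0)$ of mass $1$, whose charge on each arc $(i,j)$ lies in $[-\sigma_{ij}(c),0]$.
\end{enumerate}
\end{proposition}
\begin{proof}
The family has two parts. We describe the charges for a fixed arc $(i,j)$, writing $\sigma,P,Q$ for $\sigma_{ij},P_{ij},Q_{ij}$.

\emph{Buyers.} For all $r$ and $t$, take the objects of Lemma~\ref{lem:split} with mass $w_r$. Charge each one the maximum of its cost and $-2n^3\sigma$. If some charge exceeds its cost, the $n$ charges sum to at most $-2n^3\sigma+2(n-1)n^2\sigma\le-\sigma$. Otherwise their sum is the total cost. So the sum is never positive. For $r=j$ and each of the $D$ values $t\ge k-D+1$ we have $a^t_i\ge P$, so the sum is at most $-P$. This part has total charge at most $-DP$.

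\emph{Sellers.} Take the transfer $(\Psi^h)_{h\in N}$ and the tickets $(h,o,0)$ for $h\in N$ and $o\in X^h_h$, all with mass $1$. Charge the tickets of $j$ by $\max(d_{ij}(o),-\sigma)$, and the other objects by their costs. For $o\in X^j_j$ we have $d_{ij}(o)\le\Theta_{ij}(q^j)\le\sigma$, so the ticket charges lie in $[-\sigma,\sigma]$.

Let $\tau=\Theta_{ji}(q^i)\in[0,\sigma]$. Pass from $X^j$ to $X^i$ by moving units from $j$ to $i$. In each step $j$ loses an item $o$; let $\zeta_o$ be the change of welfare in that step. By Lemma~\ref{lem:ex}, $\zeta_o\ge\max(d_{ij}(o),-\tau)$. Agent $j$ keeps at least $k$ items, and each of them has $d_{ij}(o)\le-\tau$; put $\zeta_o=0$ for these. The total charge of this part is
\[
-\sum_{o\in X^j_j}\bigl(\zeta_o-\max(d_{ij}(o),-\sigma)\bigr),
\]
and every summand is nonnegative. If $\tau\ge Q/2$, each kept item has a summand of at least $Q/2$. If $\tau<Q/2$, the same holds for each item with $d_{ij}(o)\le-Q$, and there are at least $D$ of these. So this part has total charge at most $-DQ/2$, and (c) follows.

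Turn every ticket for a dummy into a transfer with the same vector, mass and charges. This changes no cost. Now (a) follows from \eqref{eq:layers}, and (b) holds by construction. For (d), a seller keeps every item on which she is the highest bidder, since otherwise swapping it for a dummy would raise the perturbed welfare.
\end{proof}

\subsection{Matching demand to supply}\label{sub:supply}

The \emph{demand} at $c$ is the vector $z(c)=\sum_j\frac{w_j}W\,y_j(c)\in\mathbb R^M$. By Lemma~\ref{lem:geo}, $\E_\nu z(c)=\one_M$. Grouping its terms by seller shows that
\begin{equation}\label{eq:z}
0\le z(c)(o)\le W,\qquad \|z(c)-\one_M\|_1\le k(|c|+W).
\end{equation}
A single $c$ may demand more than the supply. Averaging over all of $\nu$ corrects this, but then the vectors with the largest $\sigma_{ij}$ may have exponentially small probability, which dilutes the margin. We therefore average over polynomially many vectors.

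Let $K$ be a sufficiently large absolute constant, and set
\[
L=\lceil KW\ln W\rceil,\quad \delta=\frac1{16n^3LW},\quad T=\lceil KW^2\delta^{-2}\ln W\rceil,\quad D=\lceil32n^5W(T+1)\rceil .
\]

\begin{proposition}\label{prop:sample}
For every profile one can draw a random, finitely supported distribution $\mu$ on vectors $c\ge\one$ such that $\E\mu=\nu$, and such that in every realization:
\begin{enumerate}
\item[(a)] for each $c$ in the support there is $c'\le c$ with $\mu(c')\ge\frac1{2(T+1)}$;
\item[(b)] $\sum_c\mu(c)|c|\le2nL$;
\item[(c)] $\bar z=\sum_c\mu(c)z(c)$ satisfies $\|\bar z-\one_M\|_\infty\le\frac1W$ and $\|\bar z-\one_M\|_1\le\frac D{4W}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Delta(c)=\sum_h\max(c_h-L,0)$. Then $\Pr_\nu[\Delta>0]\le\E_\nu\Delta\le We^{-L/W}\le W^{1-K}$. Write $[c]$ for the point mass at $c$.

\emph{Probes.} A \emph{probe} is a random distribution $\pi$, drawn as follows. Draw $c'$ from $\nu$ conditioned on $c'\le L\one$. Independently, select each vector $c''$ with probability $2\Delta(c'')\nu(c'')$, and select nothing with the remaining probability. If nothing is selected, let $\pi=[c']$ and call the probe \emph{plain}. Otherwise let $c_h=c''_h$ where $c''_h>L$ and $c_h=c'_h$ elsewhere, and let
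\[
\pi=(1-\xi)[c']+\xi[c],\qquad \xi=\frac1{2\Delta(c'')}\le\frac12 .
\]
If $c''$ were drawn from $\nu$, then $c$ would have distribution $\nu$. The factor $\xi$ cancels the factor $2\Delta(c'')$, so $\E\pi=\nu$. Also $c'\le c$, and the mean of $|\cdot|$ under $\pi$ is at most $nL+\frac12$.

\emph{Batches.} A \emph{batch} consists of $T$ independent probes. It is \emph{good} if all are plain and their average demand is within $\delta$ of $1$ on every item. Let $\beta$ be the probability that a batch is bad.

Let $Z$ be the set of items that lie outside $X^r_r(L\one)$ for some $r$. Then $|Z|\le n^2kL$. By Lemma~\ref{lem:ex}(c), $z(c')(o)=1$ whenever $c'\le L\one$ and $o\notin Z$. Conditioning on $c'\le L\one$ changes the mean demand for an item by at most $W^{2-K}$. Provided that this is at most $\delta/2$, Hoeffding's inequality gives
\[
\beta\le 2TW^{1-K}+2n^2kL\,e^{-T\delta^2/(2W^2)}\le 2TW^{1-K}+2n^2kL\,W^{-K/2}.
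\]
The numbers $L,\delta^{-1},T,k$ are bounded by fixed polynomials in $K$ and $W$, and $W\ge2$. So for a large enough $K$ the proviso holds and $(T+1)\beta\le1/2$.

\emph{The distribution $\mu$.} Draw a batch conditioned on being good, and add one more probe. With probability $(T+1)\beta$, this probe is a uniformly random member of a batch conditioned on being bad. Otherwise it is a uniformly random member of another good batch. Let $\mu$ be the average of the $T+1$ probes. If $\nu_g$ and $\nu_b$ are the mean probes of good and bad batches, then $\E\mu=(1-\beta)\nu_g+\beta\nu_b=\nu$.

Parts (a) and (b) follow from the properties of probes. By \eqref{eq:z} and the choice of $\delta$ and $T$,
\[
\|\bar z-\one_M\|_\infty\le\delta+\frac W{T+1}\le\frac1W,\qquad
\|\bar z-\one_M\|_1\le\delta|Z|+\frac{k(2nL+W)}{T+1}\le\frac k{8nW}=\frac D{4W}.\qedhere
\]
\end{proof}

\subsection{The mechanism}

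Algorithm~\ref{alg} combines these parts.

\begin{algorithm}[ht]
\caption{Geometric Quota Mechanism For Additive Valuations}\label{alg}
\begin{algorithmic}[1]
\Require Weights with $w_1=1$, and reported item values in $[-1,1]$.
\Ensure A complete WEF outcome with $0\le s_h\le6kLw_h$ for every agent $h$.
\State Draw $\mu$ as in Proposition~\ref{prop:sample}, and compute $\bar z$.
\State For each $c$ in the support of $\mu$, compute $\mathcal F(c)$.
\State\label{line:fix} In each $\mathcal F(c)$ and for each $o$, add $\frac{W}{w_{\tp(o)}}(1-\bar z(o))$ to the mass of the ticket $(\tp(o),o,0)$.
\State Multiply all masses in $\mathcal F(c)$ by $\mu(c)$, and take the union of these families.
\State\label{line:round} Draw one ticket per item by Lemma~\ref{lem:round}, using the functions \eqref{eq:fun}. A ticket with owner $g$ has probability $\frac{w_g}W$ times its mass.
\State Give each item to the owner of its drawn ticket, obtaining $A$.
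\State Set $\displaystyle\eta=\frac1W\sum_{\text{transfers }\phi}\text{mass}(\phi)\,\phi+\sum_{\text{drawn }(g,o,\phi)}\frac{\phi}{w_g}$.
\State \Return $A$ and the subsidies $s_h=w_h(\eta_h+3kL)-v_h(A_h)$.
\end{algorithmic}
\end{algorithm}

Line~\ref{line:round} uses the following $n^2$ functions of a ticket $(g,o,\phi)$:
\begin{equation}\label{eq:fun}
\frac{\text{its charge on }(i,j)}{w_g}\quad(i\ne j),\qquad\qquad
\frac{\phi_h-\one_{\{g=h\}}\,v_h(o)}{w_g}\quad(h\in N).
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge2$ agents have arbitrary positive public weights and additive valuations with item values in a known interval $[-V,V]$. After scaling, Algorithm~\ref{alg} is truthful in expectation. In every realization it allocates all items, is WEF, and pays nonnegative subsidies whose total is
\[
O\!\left(n^{12}\,(W/w_1)^9\log^4(W/w_1)\right)\cdot V .
\]
Its expected number of arithmetic operations and coin tosses is polynomial in $n$, $m$ and $W/w_1$.
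\end{theorem}
\begin{proof}
\emph{Feasibility.} Since $\|\bar z-\one_M\|_\infty\le1/W$, the masses stay nonnegative in line~\ref{line:fix}. The probabilities of the tickets for $o$ sum to $\bar z(o)+(1-\bar z(o))=1$. So every item is allocated.

\emph{Truthfulness.} We have $\E\mu=\nu$, and hence $\E\bar z=\one_M$. So line~\ref{line:fix} has no effect on the item probabilities on average. It also changes only tickets with vector $0$. By Proposition~\ref{prop:family}(a) and Lemma~\ref{lem:geo}, agent $h$ receives $o$ with probability $x_h(o)$, and $w_h\E\eta_h=U_h$. Thus $\E s_h=U_h-v_h\cdot x_h+3kLw_h$, and Lemma~\ref{lem:truth} applies.

\emph{Envy.} Fix $\mu$ and an arc $(i,j)$. The weighted envy of $i$ towards $j$ is $\eta_j-\eta_i+d_{ij}(A_j)/w_j$. As charges bound costs, this is at most
\[
Y=\frac1W\sum_{\text{transfers}}\text{mass}\cdot\text{charge}+\sum_{\text{drawn }(g,o,\phi)}\frac{\text{charge}}{w_g}.
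\]
By Proposition~\ref{prop:family}(d), line~\ref{line:fix} raises the total charge of $\mathcal F(c)$ by at most
\[
W\|\bar z-\one_M\|_1\,\sigma_{ij}(c)\le D\sigma_{ij}(c)/4 .
\]
Let $\sigma^*$ be the maximum of $\sigma_{ij}(c)$ over the support of $\mu$. By Proposition~\ref{prop:sample}(a) and the monotonicity in Lemma~\ref{lem:sigma}, it is attained at a vector of probability at least $1/(2(T+1))$. With Proposition~\ref{prop:family}(c), this gives
\[
\E[Y\mid\mu]\le-\frac D{4W}\sum_c\mu(c)\sigma_{ij}(c)\le-\frac{D\sigma^*}{8W(T+1)}\le-4n^5\sigma^* .
\]
By Lemma~\ref{lem:round} and Proposition~\ref{prop:family}(b), $Y$ exceeds this mean by at most $2n^2\cdot2n^3\sigma^*$. So $Y\le0$ in every realization.

\emph{Subsidy.} Fix $\mu$ and an agent $h$. We have $|\Psi^h(c)-v_h(X^h_h(c))|\le k|c|$ and $|a^t_h-v_h(o^t_h)|\le3$. Hence $|u_h(c)-v_h\cdot y_h(c)|\le k|c|+3kW$. So the conditional mean of $\eta_h-v_h(A_h)/w_h$ has absolute value at most
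\[
\frac{2nkL+3kW}W+\|\bar z-\one_M\|_1\le2kL+4k .
\]
The function for $h$ in \eqref{eq:fun} is bounded by $3$, so rounding changes this quantity by at most $6n^2\le k$. Since $L\ge5$, we get $0\le s_h\le6kLw_h$. The total is at most $6kLW$. Now $L=O(W\log W)$, $T=O(n^6W^6\log^3W)$ and $k=O(n^{12}W^7\log^3W)$, which gives the stated bound.

\emph{Running time.} Each $X(\kappa)$ is a minimum-cost flow. So $z(c)$ and $\mathcal F(c)$ can be computed in time polynomial in $n$, $m$ and $k|c|$.

To select $c''$ in a probe, choose agent $h$ with probability $2\,\E_\nu\max(c_h-L,0)$, or no agent with the remaining probability. If $h$ is chosen, let $c''_h$ be $L-1$ plus the sum of two independent copies of $c_h$, and draw the other coordinates from $\nu$. A batch can be tested for goodness in polynomial time.

The number $\beta$ need not be computed. We use the following result of Huber \cite{Huber}: given $C>1$ and a coin of unknown bias $\beta$ with $C\beta\le1/2$, one can simulate a coin of bias exactly $C\beta$ with $O(C)$ tosses in expectation. We take $C=T+1$.

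Conditioned batches are drawn by rejection. A good batch takes at most two trials in expectation. A bad one takes $1/\beta$ trials, but is needed only with probability $(T+1)\beta$. Finally, the distribution of the extra probe is at most $T+1$ times that of an unconditioned probe, and the tails are geometric. So every fixed moment of the largest $|c|$ in the support of $\mu$ is polynomial in $W$.
\end{proof}

\section{Conclusions And Future Work}

For additive valuations with bounded item values and arbitrary entitlements, exact WEF is compatible with truthfulness in expectation and a subsidy that does not grow with the number of items. Quotas that are simply proportional to the weights cannot achieve this, as Example~\ref{ex:intro} shows, but geometric quotas with the same means can.

Several questions remain. Our upper bound is far from the lower bound $(W/w_1-1)V$ of \cite{KGS}, and we do not know how much truthfulness in expectation adds to the worst-case subsidy. The running time is polynomial in $W/w_1$ rather than in its logarithm. Finally, Theorem~\ref{thm:det} covers only two agents, and we leave open whether deterministic mechanisms need a linear subsidy for every weight vector.

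\begin{thebibliography}{99}
\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics} 3, 1981.
\bibitem{BDNSV} J.~Brustle, J.~Dippel, V.~V.~Narayan, M.~Suzuki and A.~Vetta. One dollar each eliminates envy. \emph{EC}, 2020.
\bibitem{BST} X.~Bu, J.~Song and B.~Tao. On existence of truthful fair cake cutting mechanisms. arXiv:2104.07387.
\bibitem{BT} X.~Bu and B.~Tao. Truthful and almost envy-free mechanism of allocating indivisible goods: the power of randomness. arXiv:2407.13634.
\bibitem{Cohen} E.~Cohen, M.~Feldman, A.~Fiat, H.~Kaplan and S.~Olonetsky. Truth and envy in capacitated allocation games. arXiv:1003.5326.
\bibitem{DD} S.~Dobzinski and S.~Dughmi. On the power of randomization in algorithmic mechanism design. \emph{FOCS}, 2009.
\bibitem{FL} M.~Feldman and J.~Lai. Mechanisms and impossibilities for truthful, envy-free allocations. \emph{SAGT}, 2012.
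\bibitem{GSW} J.~Garg, E.~Sharma and X.~Wu. Tight subsidy bounds for weighted proportional allocation of mixed manna. arXiv:2609.15208.
\bibitem{Goko} H.~Goko, A.~Igarashi, Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, Y.~Yokoi and M.~Yokoo. Fair and truthful mechanism with limited subsidy. arXiv:2105.01801.
\bibitem{HS} D.~Halpern and N.~Shah. Fair division with subsidy. \emph{SAGT}, 2019.
\bibitem{Huber} M.~Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combinatorics, Probability and Computing} 25, 2016.
\bibitem{KA} N.~Klein Elmalem, H.~Aziz, R.~Gonen, X.~Huang, K.~Kimura, I.~Saha, E.~Segal-Halevi, Z.~Sun, M.~Suzuki and M.~Yokoo. Whoever said money won't solve all your problems? Weighted envy-free allocation with subsidy. arXiv:2502.09006.
\bibitem{KGS} N.~Klein Elmalem, R.~Gonen and E.~Segal-Halevi. Weighted envy freeness with bounded subsidies. arXiv:2411.12696.
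\bibitem{LMS} X.~Lu, S.~Mackenzie and M.~Suzuki. Optimal subsidy bounds for goods and chores: one dollar each suffices. arXiv:2607.10089.
\bibitem{Murota} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\end{thebibliography}

\end{document}
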